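# Duality gaps in optimal investment and consumption: sharp conditions on the friction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klein & Rogers prove duality for the Cuoco–Liu problem when the friction $g$ is Lipschitz and the utility satisfies several uniformity conditions. We determine how far these hypotheses can be relaxed, for Brownian markets with bounded coefficients and a non-random, time-independent concave $g$ with a supergradient at the origin. Utilities may be random, and the primal and dual problems need only be finite somewhere. Duality holds above the subsistence capital for every such utility if and only if $g$ has bounded second differences. If some constant plan is required to have finite utility, the condition becomes at most quadratic growth. When the relevant condition fails, we construct a duality gap in every market. We also show that for each non-Lipschitz $g$ there is a market in which bounded multipliers, and all Lipschitz approximations, give the wrong value for a deterministic utility satisfying all the utility conditions of Klein & Rogers. Both kinds of gap also occur under proportional transaction costs.

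## 1 Introduction.

Klein & Rogers (2007) give conditions under which an investment and consumption problem has the same value as its Lagrangian dual. They apply their theorem to the model of Cuoco & Liu (2000), where a concave Lipschitz function $g$ of the portfolio enters the rate of return, and to the transaction costs model of Cvitanic & Karatzas (1996).

Each application comes with a reservation. In the first, a convex constraint destroys the Lipschitz property, and they see no way to recover duality by approximation at their level of generality. In the second, they replace the dual processes with bounded volatilities by a closure in $L^0$, which weakens the conclusion. We ask which of these restrictions belong to the problem and which to the proof.

There are many positive results in related settings; see Cvitanic & Karatzas (1992), Kramkov & Schachermayer (1999), Karatzas & Žitković (2003) and Larsen & Žitković (2013). For random utilities in frictionless incomplete markets, Mostovyi (2015) proves duality when both value functions are finite everywhere. Larsen, Soner & Žitković (2016) show that an unspanned endowment can prevent the dual infimum from being attained by a martingale measure, but in their setting the two values still agree. In the examples below the values themselves differ.

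Our main result, Theorem 1, identifies the frictions for which the uniformity conditions on the utility can be discarded. If some constant plan has finite utility, they are the frictions of at most quadratic growth. For general utilities they are the frictions with *bounded second differences*. This is not a growth condition, since it can fail when $|g(p)|/|p|$ tends to infinity arbitrarily slowly. Every proper convex constraint violates both conditions. In particular, Mostovyi's hypothesis cannot be weakened to finiteness of each value function somewhere. The utilities in these counterexamples are random and, necessarily, violate condition (U4) of Klein & Rogers.

Theorem 2 uses a deterministic utility which satisfies all their conditions. It shows that the Lipschitz assumption is necessary if bounded multipliers are to suffice in every market, and that the approximation they considered can indeed fail. This contrasts with the convergence of Lipschitz approximations for minimal supersolutions of backward equations, used by Drapeau, Kupper, Rosazza Gianin & Tangpi (2016). Corollary 1 carries both counterexamples over to transaction costs.

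The closest precedent for the thresholds is Delbaen, Hu & Bao (2011). They prove that quadratic growth characterises dual attainment for convex backward equations with *bounded* terminal values, and we borrow their device of a large drift over a short time. The gap is also related to the face-lift of Broadie, Cvitanic & Soner (1998). The separation argument in Section 3 is of a standard kind; compare Rockafellar (1971), Cvitanic, Schachermayer & Wang (2001) and, for the role of order continuity, Owari (2014). What we add is the construction of the gaps, together with the estimate for unbounded plans (Proposition 2) which shows that the construction is optimal.

## 2 Two models and their dual problems

The filtration is the augmented filtration of an $n$-dimensional Brownian motion $W$ on $[0,T]$. A *market* is a triple $(r,b,\sigma)$ of previsible processes with $r,b,\sigma,\sigma^{-1}$ bounded. We put $\hat b=b-r\mathbf 1$. The space $S=[0,T]\times\Omega$ carries the optional $\sigma$-field and the measure $\mu=\kappa\times P$, where $\kappa=\mathrm{Leb}+\delta_T$. A *plan* is an optional $f:S\to[0,\infty)$. Plans are compared $\mu$-a.e.

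A *utility* is a function $U:S\times(0,\infty)\to\mathbb R$, optional in $s$, such that each $U(s,\cdot)$ is strictly increasing, strictly concave and $C^1$, with $U'(s,0+)=\infty$ and $U'(s,\infty)=0$. We set $U(s,0)=U(s,0+)$ and

$$V(s,z)=\sup_{a\ge0}\{U(s,a)-az\},\qquad I(f)=\int U(s,f(s))\,d\mu,\qquad J(h)=\int V(s,h(s))\,d\mu .$$

By convention $I(f)=-\infty$ if the negative part is not integrable, and $J(h)=+\infty$ if the positive part is not.

### 2.1 Example 1: Cuoco & Liu (2000)

THE PROBLEM. A *friction* is a concave upper semicontinuous $g:\mathbb R^n\to[-\infty,\infty)$ with $g(0)=0$ and a supergradient $\xi_0\in\partial g(0)$. This includes any concave Lipschitz function vanishing at $0$, set to $-\infty$ off a closed convex set containing $0$. A *portfolio* is a previsible $\pi$ with $\int_0^T(|\pi|^2+|g(\pi)|)\,dt<\infty$ a.s. Wealth evolves as

$$dX=X\big[(r+\pi\cdot\hat b+g(\pi))\,dt+\pi\cdot\sigma\,dW\big]-c\,dt,\qquad X_0=x. \tag{1}$$

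Let $R^\pi$ be the solution with $x=1$ and $c=0$. A plan $f$ is *financed from $x$ with $\pi$* if (1) has a non-negative solution with $c\ge f$ on $[0,T)$ and $X_T\ge f_T$. Equivalently,

$$\int_{[0,T]} f_t/R^\pi_t\;\kappa(dt)\le x\quad\text{a.s.} \tag{2}$$

Write $\mathcal X(x)$ for the plans financed from $x$ with some portfolio, and put

$$\|f\|=\inf\{x:f\in\mathcal X(x)\},\qquad u(x)=\sup_{f\in\mathcal X(x)}I(f).$$

Since $g$ is concave, pooling two wealth processes and consuming the surplus shows that $\mathcal X(x)+\mathcal X(x')\subseteq\mathcal X(x+x')$. Thus $\|\cdot\|$ is monotone and sublinear, and $u$ is increasing and concave. Constants are financed with $\pi=0$. The *subsistence capital* is $\underline x=\inf\{x>0:u(x)>-\infty\}$.

THE DUAL PROBLEM. Put

$$\tilde g(\xi)=\sup_p\{g(p)-p\cdot\xi\}\ge0,\qquad \lambda(p,\xi)=\tilde g(\xi)+p\cdot\xi-g(p)\ge0 .$$

Then $\lambda(p,\xi)=0$ exactly when $\xi\in\partial g(p)$. A *multiplier* is a previsible $\nu$ with $\int_0^T(|\nu|^2+\tilde g(\nu))\,dt<\infty$ a.s. It defines

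$$dY^\nu=-Y^\nu\big[(r+\tilde g(\nu))\,dt+\sigma^{-1}(\hat b+\nu)\cdot dW\big],\qquad Y_0^\nu=1 .$$

We write $\bar Y$ for $Y^{\xi_0}$. By Itô's formula,

$$R^\pi Y^\nu=\mathcal E\Big(\int\phi\cdot dW\Big)\exp\Big(-\int\lambda(\pi,\nu)\,dt\Big),\qquad \phi=\sigma^T\pi-\sigma^{-1}(\hat b+\nu). \tag{3}$$

Likewise $XY^\nu+\int cY^\nu dt$ is a supermartingale, which gives the budget inequality

$$\int fY^\nu\,d\mu\le x,\qquad f\in\mathcal X(x). \tag{4}$$

The dual value is

$$w(x)=\inf_{y>0,\;\nu}\{J(yY^\nu)+xy\},$$

and $w_b(x)$ is the same infimum over bounded multipliers. By (4), $u\le w\le w_b$. If $g$ is Lipschitz on $\mathbb R^n$, then $\tilde g=\infty$ outside a ball, so $w=w_b$. This is the dual problem of Klein & Rogers.

### 2.2 Example 2: Cvitanic & Karatzas (1996)

THE PROBLEM. Let $n=1$ and $\delta_\pm\in(0,1)$. The holdings of cash and stock start at $(x,0)$ and follow

$$dX^0=(rX^0-c)\,dt+(1-\delta_-)\,dL^--(1+\delta_+)\,dL^+,\qquad dX^1=X^1(b\,dt+\sigma\,dW)+dL^+-dL^- ,$$

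where $L^\pm$ are adapted, right-continuous and increasing. The liquidation value $X^0+\min\{(1-\delta_-)X^1,(1+\delta_+)X^1\}$ must stay non-negative. The plan $f$ equals $c$ before $T$ and the liquidation value at $T$. The supremum of $I(f)$ is denoted by $u^{tc}(x)$.

THE DUAL PROBLEM. A *dual pair* consists of positive processes satisfying

$$dZ^0=Z^0(\alpha\,dW-r\,dt),\qquad dZ^1=Z^1\big(\alpha'\,dW-(b+\sigma\alpha')\,dt\big),\qquad 1-\delta_-\le Z^1/Z^0\le1+\delta_+ ,$$

with $\alpha,\alpha'$ previsible and pathwise square integrable. Then $X\cdot Z+\int cZ^0dt$ is a supermartingale, so

$$\int fZ^0\,d\mu\le xZ^0_0. \tag{5}$$

Let $w^{tc}(x)$ be the infimum of $J(Z^0)+xZ^0_0$ over dual pairs, and $w^{tc}_b(x)$ the infimum over those with bounded $\alpha,\alpha'$. The latter are the pairs from which Klein & Rogers form their closure.

## 3 The main results.

We consider utilities satisfying

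(F) *$I(f)>-\infty$ for some plan with $\|f\|<\infty$, and $J(yY^\nu)<\infty$ for some $y>0$ and some multiplier $\nu$.*

They form three classes $\mathcal U_0\subseteq\mathcal U_1\subseteq\mathcal U_2$:

- $\mathcal U_2$ consists of all utilities satisfying (F);
- $\mathcal U_1$ consists of those with $I(a)>-\infty$ for *some* constant $a>0$;
- $\mathcal U_0$ consists of those with $I(a)>-\infty$ for *every* constant $a>0$.

Klein & Rogers use bounded plans in Example 1, so their primal finiteness assumption is the one defining $\mathcal U_1$. Their condition (U4) requires $\inf_sU(s,a)>-\infty$ for every $a>0$, which implies the one defining $\mathcal U_0$.

The conditions on the friction are these:

(G1) *there is $\Gamma<\infty$ with $g(p)\ge-\Gamma(1+|p|^2)$ for all $p$;*

(G2) *$g$ is finite, and $2g(p)-g(p+e)-g(p-e)$ is bounded over $p\in\mathbb R^n$, $|e|\le1$.*

**Theorem 1** *Fix any market and any friction.*

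*(a) For $i=1,2$, the equality $u=w$ holds on $(\underline x,\infty)$ for every $U\in\mathcal U_i$ if and only if (G$i$) holds. In that case the infimum defining $w(x)$ is attained for all $x>\underline x$.*

*(b) If (G$i$) fails, then for each $\varepsilon>0$ there is $U\in\mathcal U_i$ such that*

$$0\le u(x)\le x-1+\varepsilon,\qquad x-\varepsilon\le w(x)<\infty\qquad\text{for all }x\ge1. \tag{6}$$

*(c) For every $U\in\mathcal U_2$ and $x>0$ we have $w(x)\le u(x+\underline x)$. For $U\in\mathcal U_0$ we have $u=w$ on $(0,\infty)$, and the infimum is attained.*

In (b) we have $\underline x\le1$. So whenever (G2) fails, the term $\underline x$ in (c) cannot be replaced by $a\underline x$ for any $a<1$.

REMARK: EXAMPLES OF FRICTIONS. For $g(p)=-|p|^a$ with $a\ge1$, each condition holds exactly when $a\le2$. Both fail if $g$ takes the value $-\infty$. This includes the frictionless incomplete market, where $g$ is $0$ on a proper subspace and $-\infty$ off it. The tiered borrowing charge

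$$g(p)=-\sum_{k\ge1}k\,(p-m_k)^+,\qquad 0<m_k\uparrow\infty,$$

violates (G2), because its second difference at $m_k$ is at least $k$. By spacing out the $m_k$ we can make $|g(p)|/p$ grow as slowly as we please.

For the second theorem we fix the deterministic utility

$$U^*(t,a)=\sqrt a+a^{t/T}\quad(t<T),\qquad U^*(T,a)=\sqrt a .$$

It has $\inf_tU^*(t,a)=\sqrt a$, and its derivative is at most $2\max(1,1/a)$ and vanishes at infinity. Hence it satisfies conditions (U1)–(U7) of Klein & Rogers, with $x_0=x_*=\psi=1$.

**Theorem 2** *Let $g$ be a friction which is not a finite Lipschitz function on $\mathbb R^n$, and let $K\ge1$. There is a market, with $\sigma=\mathrm{Id}$ and a random interest rate, in which $U^*\in\mathcal U_0$ and*

$$u(x)=w(x)\le4x+2T+2,\qquad Kx\le w_b(x)<\infty\qquad\text{for all }x>0. \tag{7}$$

*In the same market, the primal value for $U^*$ under any Lipschitz friction is at least $Kx$.*

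**Corollary 1** *Fix any $\delta_\pm\in(0,1)$ in Example 2.*

*(a) For every market and every $\varepsilon>0$ there is a random utility with $0\le u^{tc}(x)\le x-1+\varepsilon$ and $x-\varepsilon\le w^{tc}(x)<\infty$ for all $x\ge1$.*

*(b) For every $K\ge1$ there is a market in which, for the utility $U^*$, we have $u^{tc}(x)\le4x+2T+2$ and $Kx\le w_b^{tc}(x)<\infty$ for all $x>0$.*

Here we prove the positive assertions of Theorem 1; the counterexamples follow in Section 4. We need three auxiliary results, which are proved in the Appendix. Call a pair $(p,\xi)$ with $\xi\in\partial g(p)$ *$\Gamma$-regular* if

$$g(p+z)\ge g(p)+\xi\cdot z-\Gamma(1+|z|^2)\qquad\text{for all }z. \tag{8}$$

**Lemma 1** *(G1) holds if and only if $(0,\xi_0)$ is $\Gamma$-regular for some $\Gamma$. (G2) holds if and only if there is a single $\Gamma$ for which all pairs $(p,\xi)$ with $\xi\in\partial g(p)$ are $\Gamma$-regular.*

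For $y\ge0$, let $\mathcal D(y)$ be the set of plans $h$ such that $\int fh\,d\mu\le y$ for all $f\in\mathcal X(1)$.

**Proposition 1** *If $h\in\mathcal D(y)$ and $h>0$, then $h\le yY^\nu$ for some multiplier $\nu$.*

Applying this to $h+\eta\bar Y$ and letting $\eta\downarrow0$, we get

$$w(x)=\inf\{J(h)+xy:\ y\ge0,\ h\in\mathcal D(y)\}. \tag{9}$$

Thus no enlargement of the dual domain by processes obeying the budget inequality, and in particular no closure in $L^0$, can remove the gap (6).

**Proposition 2** *Let $f$ be financed from $x$ with $\pi$, and let $\nu$ be a multiplier such that $(\pi_t,\nu_t)$ is always $\Gamma$-regular. There is $\theta\in(0,1)$, depending only on $\Gamma$ and the bound on $\sigma^{-1}$, such that every plan $f'\le f$ satisfies*

$$\|f'\|\le e^{\Gamma T}x^{1-\theta}\Big(\int f'Y^\nu d\mu\Big)^{\theta}.$$

**Proof of the positive assertions of Theorem 1.** Let $U\in\mathcal U_2$ and $x>\underline x$. By (F) and (4), $u$ is finite near $x$. Take a supergradient $y\ge0$ of $u$ at $x$, and put $\beta=u(x)-xy$.

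Let $\mathcal L$ be the vector space of optional $f$ with $\||f|\|<\infty$, and let $\mathcal K$ be the convex set of plans in $\mathcal L$ with $I>-\infty$. Then $I(k)\le\beta+y\|k\|$ on $\mathcal K$. Hence

$$q(f)=\inf\big\{y\|(f+ak)^+\|-a(I(k)-\beta):\ a\ge0,\ k\in\mathcal K\big\}$$

is at least $-y\|f^-\|$, and it is sublinear because $I$ is concave. The Hahn–Banach theorem gives a linear $\ell\le q$ on $\mathcal L$. Taking $a=0$, and then $f=-k$ and $a=1$, we find

$$\ell(f)\le y\|f^+\|\quad(f\in\mathcal L),\qquad I(k)-\ell(k)\le\beta\quad(k\in\mathcal K). \tag{10}$$

In particular $\ell$ is positive.

Apply the decomposition of Yosida & Hewitt (1952) to the restriction of $\ell$ to $L^\infty(\mu)$. It gives $h\in L^1_+$ and increasing sets $S_j$, with $\mu(S_j^c)\to0$, such that $\ell(f1_{S_j})=\int_{S_j}fh\,d\mu$ for bounded $f$. By (10) and monotone convergence, $h\in\mathcal D(y)$.

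Fix any $f_0\in\mathcal K$ and put $B_j=S_j\cap\{f_0\le j\}$. Let $f_j(s)$ maximise $U(s,a)-ah(s)$ over $0\le a\le f_0(s)+j$. The maximum is at least the integrable function $U(f_0)-f_0h$, and it increases to $V(h)$. The plan $f_j1_{B_j}+f_01_{B_j^c}$ lies in $\mathcal K$ and is bounded on $B_j$. So (10) gives

$$\int_{B_j}\big(U(f_j)-f_jh\big)\,d\mu+\int_{B_j^c}U(f_0)\,d\mu\le\beta+y\|f_01_{B_j^c}\|.$$

By Fatou's lemma,

$$J(h)+xy\le u(x)+y\lim_j\|f_01_{B_j^c}\|. \tag{11}$$

The limit is at most $\|f_0\|$, and $h$ does not depend on $f_0$. Taking the infimum over $f_0$ gives $J(h)+(x-\underline x)y\le u(x)$. With (9), this proves the inequality in (c).

We next check that

$$J(h)+xy\le u(x) \tag{12}$$

in each of the three cases where equality is asserted.

- If $U\in\mathcal U_0$, then $\underline x=0$.
- If $U\in\mathcal U_1$ and (G1) holds, take $f_0$ constant and $(\pi,\nu)=(0,\xi_0)$. By Proposition 2, (4) and dominated convergence, the limit in (11) vanishes.
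- If (G2) holds, let $\pi$ finance $f_0$ and let $\nu_t$ be the element of least norm in $\partial g(\pi_t)$. By Lemma 1, $g$ has at most quadratic growth, so by concavity its supergradients grow at most linearly. Also $\tilde g(\nu)=g(\pi)-\pi\cdot\nu$. Thus $\nu$ is a multiplier, and Proposition 2 again shows that the limit vanishes.

Finally, (12) and the inequality $u(x)\le J(h+\eta\bar Y)+x(y+\eta)$ give

$$\int\eta^{-1}\big(V(h)-V(h+\eta\bar Y)\big)\,d\mu\le x .$$

The integrand is non-negative. On $\{h=0\}$ it is at least $\bar Y\,(U')^{-1}(\eta\bar Y)$, which tends to infinity as $\eta\downarrow0$. So $h>0$, and therefore $y>0$. Proposition 1 and (12) now provide a multiplier $\nu$ with $J(yY^\nu)+xy\le u(x)$. $\square$

## 4 The counterexamples.

### 4.1 An explicit gap

We begin with a special case which shows the mechanism. Take $n=T=\sigma=1$ and $r=b=0$, and prohibit short sales: $g=0$ on $[0,\infty)$ and $g=-\infty$ elsewhere. Multipliers are then non-negative, and $dY^\nu=-Y^\nu\nu\,dW$. Use the power utilities

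$$U(t,a)=(2-t)\,a^{1/(2-t)}\quad(t<1),\qquad U(1,a)=-\frac{a^{-\gamma}}{2\gamma},\qquad\gamma=1+e^{-W_1}.$$

Both $I(1)$ and $J(1)$ are finite. We claim that for all $x\ge2$,

$$w(x)=J(1)+x,\qquad -\infty<u(x)\le J(1)+x-E\Theta, \tag{13}$$

where $\Theta=V(1,1)-U(1,1)+1$. Note that $\Theta>0$, because $U'(1,1)=1/2$.

Let $Y=yY^\nu$ have $J(Y)<\infty$. Since $V(t,z)=(1-t)z^{-1/(1-t)}$ for $t<1$, continuity of $Y$ forces $Y_1\ge1$. As $Y$ is a supermartingale, $Y\ge1$ throughout. From $U'(s,1)\le1$ we get $V(s,Y)\ge V(s,1)-(Y-1)$. Hence $J(Y)\ge J(1)-2(y-1)$, and $Y\equiv1$ is optimal for $x\ge2$.

Now let $X$ be a wealth process with $C=E[X_1^{-\gamma}/\gamma]<\infty$. Fix $t<1$ and $0<a<1$. For large $k$,

$$P(X_1\le a,\ \gamma\ge k^3)\le Ck^3a^{k^3}.$$

Let $Q_k$ have density $Y_1^\nu$, with $\nu=k1_{(t,1]}$. This density has second moment at most $e^{k^2}$, and $Q_k(\gamma\ge k^3)\to1$. By Cauchy–Schwarz, $Q_k(X_1\le a)\to0$. Since $X$ is a $Q_k$-supermartingale and $Q_k=P$ on $\mathcal F_t$, we obtain $E[X_t1_F]\ge aP(F)$ for all $F\in\mathcal F_t$. Thus $X_t\ge1$, and $X_1\ge1$ by continuity.

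It follows that $U(1,X_1)-X_1\le V(1,1)-\Theta$. Together with (4) for $\nu=0$, this gives the upper bound in (13). The lower bound holds because $1\in\mathcal X(2)$.

So the agent must keep one unit of wealth in reserve until the horizon. The dual problem values the reserve as though its unwanted part could be consumed just beforehand.

### 4.2 Example 1: the proof of Theorem 1 concluded

We prove (b), which also gives the necessity in (a). Suppose that (G$i$) fails, and fix $\varepsilon\in(0,1/2)$. It suffices to prove (6) with $3\varepsilon$ in place of $\varepsilon$.

STEP 1: CHEAP CHANGES OF MEASURE. By Lemma 1, for every $N\ge1$ some pair $(p,\xi)$ with $\xi\in\partial g(p)$ is not $N$-regular. When $i=1$ we take this pair to be $(0,\xi_0)$. Since

$$g(p+z)=\inf_{\xi'}\{\tilde g(\xi')+(p+z)\cdot\xi'\},$$

there are $z$ and $\xi'=\xi+\zeta$ with $\lambda(p,\xi')+\zeta\cdot z<-N(1+|z|^2)$. Consequently

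$$0\le\lambda(p,\xi')<\frac{|\zeta|^2}{4N}-N .$$

Put $\tau=\sqrt N/|\zeta|^2$. As $N\to\infty$, the quantities $\tau$, $\tau|\zeta|$ and $\tau\lambda(p,\xi')$ tend to $0$, while $\tau|\zeta|^2\to\infty$.

Let $\bar\sigma$ bound the operator norm of $\sigma$. We may therefore choose $p_k$, $\xi_k\in\partial g(p_k)$, $\xi_k'=\xi_k+\zeta_k$ and $\tau_k<2^{-k}T$ such that

$$\tau_k|\zeta_k|\le\varepsilon,\qquad\tau_k\lambda(p_k,\xi'_k)\to0,\qquad\exp\Big(-\frac{\tau_k|\zeta_k|^2}{8\bar\sigma^2}\Big)\le2^{-k}\varepsilon. \tag{14}$$

STEP 2: A PORTFOLIO AND ITS MULTIPLIERS. Let $t_k=T(1-2^{-k})$ and $H_0=\Omega$. We construct $\pi$, $\nu$ and events $H_k\in\mathcal F_{t_k}$ recursively.

Given $H_{k-1}$, put $D_k=(t_{k-1},t_{k-1}+\tau_k]\times H_{k-1}$. On $(t_{k-1},t_k]\times\Omega$, let $(\pi,\nu)$ equal $(p_k,\xi_k)$ on $D_k$ and $(0,\xi_0)$ off $D_k$. Let $\nu^k$ be the bounded multiplier equal to $\nu$ up to time $t_{k-1}$, to $\xi'_k$ on $D_k$, and to $\xi_0$ elsewhere. Write

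$$R=R^\pi,\qquad Y=Y^\nu,\qquad Y^k=Y^{\nu^k},\qquad M=RY,\qquad M^k=RY^k .$$

Split $H_{k-1}$ into the three events

$$A_k=H_{k-1}\cap\{M^k_{t_k}\ge M_{t_k}\},\qquad C_k=(H_{k-1}\setminus A_k)\cap\{M_{t_k}\le\varepsilon\},\qquad H_k=H_{k-1}\setminus(A_k\cup C_k).$$

All the $A_k$ and $C_k$ are disjoint. By (3), $M=\mathcal E(\int\phi\cdot dW)$, and this is a martingale on each $[0,t_k]$.

We must check the integrability of $\pi$ and $\nu$ up to $T$. Off $\bigcap_kH_k$, the pair is eventually $(0,\xi_0)$. On $\bigcap_kH_k$, the process $M$ does not tend to $0$, so $\int_0^T|\phi|^2dt<\infty$ a.s. there. The supergradient inequalities give $\nu\cdot\pi\le g(\pi)\le\xi_0\cdot\pi$, and hence

$$|\phi+\sigma^{-1}(\hat b+\xi_0)|^2\ge|\sigma^T\pi|^2+|\sigma^{-1}(\nu-\xi_0)|^2 .$$

So $\pi$ and $\nu$ are pathwise square integrable. It follows that $g(\pi)$ and $\tilde g(\nu)=g(\pi)-\pi\cdot\nu$ are pathwise integrable. Thus $\pi$ is a portfolio and $\nu$ a multiplier.

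STEP 3: TWO ESTIMATES. The processes $M$ and $M^k$ agree up to $t_{k-1}$. On $(t_{k-1},t_k]$ their integrands in (3) differ by $\sigma^{-1}\zeta_k1_{D_k}$. The geometric mean of the stochastic exponentials with integrands $\phi$ and $\phi'$ is the stochastic exponential with integrand $(\phi+\phi')/2$, multiplied by $\exp(-\frac18\int|\phi-\phi'|^2dt)$. So by (14),

$$E\big[(M_{t_k}\wedge M^k_{t_k})1_{H_{k-1}}\big]\le E\Big[\sqrt{M_{t_k}M^k_{t_k}}\;1_{H_{k-1}}\Big]\le2^{-k}\varepsilon. \tag{15}$$

In particular $E[M_{t_k}1_{A_k}]\le2^{-k}\varepsilon$. Also $E[M_{t_k}1_{C_k}]\le\varepsilon P(C_k)$. The martingale property now gives

$$E[M_{t_k}1_{H_k}]=1-\sum_{j\le k}E[M_{t_j}1_{A_j\cup C_j}]\ge1-2\varepsilon. \tag{16}$$

On $A_k$ we have $(\pi,\nu^k)=(0,\xi_0)$ after $t_k$. By (3), (15) and (16),

$$E[M^k_T1_{A_k}]=E[M^k_{t_k}1_{A_k}]\ge e^{-\tau_k\lambda(p_k,\xi_k')}(1-2\varepsilon)-2^{-k}\varepsilon .$$

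Therefore

$$\liminf_kE[Y^k_TR_T1_{A_k}]\ge1-2\varepsilon. \tag{17}$$

STEP 4: THE UTILITY. For $k\ge0$ and $t\in\Delta_k=[t_k,t_{k+1})$, put $\rho_t=R_t/(t_{k+1}-t_k)$. Define

$$U_0(t,a)=Y_t\,(a\wedge\rho_t)\quad(t<T),\qquad U_0(T,a)=-\sum_{k\ge1}1_{A_k}Y_T^k\,(R_T-a)^+ .$$

This function is concave and non-decreasing in $a$, and constant for large $a$. Let $m(s)$ be its slope at $0$, let $\eta=\varepsilon/(2T+2)$, and set

$$U(s,a)=\int_0^1U_0\Big(s,\,a+\frac{\eta v}{1+m(s)}\Big)dv+\eta\,\frac{\sqrt a}{1+\sqrt a}.$$

Then $U$ is a utility, and $U_0\le U\le U_0+\varepsilon/\mu(S)$.

The plan $R_T1_{\{T\}\times\Omega}$ lies in $\mathcal X(1)$ and has $I\ge0$, so $u(1)\ge0$. Since $U_0(s,a)\le aY(s)$, we have $J(Y)\le\varepsilon$. Hence $U\in\mathcal U_2$ and $w<\infty$. If $i=1$, then $\pi=0$ and $R$ is bounded, so $U\in\mathcal U_1$.

STEP 5: THE PRIMAL VALUE. Let $f\in\mathcal X(x)$ with $I(f)>-\infty$. Then

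$$\sum_kE[1_{A_k}Y_T^k(R_T-f_T)^+]<\infty,$$

so (17) gives $\liminf_kE[Y_T^kf_T]\ge1-2\varepsilon$. Since $Y^k=Y$ up to $t_{k-1}$, the budget inequality for $\nu^k$ implies

$$E\int_0^{t_{k-1}}Y_tf_t\,dt+E[Y^k_Tf_T]\le x .$$

Letting $k\to\infty$, we conclude that

$$I(f)\le E\int_0^TY_tf_t\,dt+\varepsilon\le x-1+3\varepsilon .$$

STEP 6: THE DUAL VALUE. Let $h\in\mathcal D(y)$ with $J(h)<\infty$, and put $A=\bigcup_kA_k$. From $U\ge U_0$ we get

$$V(t,h_t)\ge\rho_t(Y_t-h_t)^+\quad(t<T),\qquad V(T,h_T)\ge-h_TR_T1_A .$$

Hence $J(h)\ge-E[h_TR_T1_A]$, and $d_k=E\int_{\Delta_k}\rho\,(Y-h)^+dt$ tends to $0$.

For $F\in\mathcal F_{t_k}$, the plan $\rho1_{\Delta_k\times F}+R_T1_{\{T\}\times F^c}$ lies in $\mathcal X(1)$ by (2). Moreover $\int_{\Delta_k\times F}\rho Y\,d\mu=E[M_{t_k}1_F]$. It follows that

$$y\ge E[M_{t_k}1_F]-d_k+E[h_TR_T1_{F^c}].$$

Take $F=\Omega$ and then $F=H_k$, and let $k\to\infty$. With (16), this yields

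$$y\ge1,\qquad y\ge1-2\varepsilon+E[h_TR_T1_A].$$

So for $x\ge1$,

$$J(h)+xy\ge1-2\varepsilon+(x-1)y\ge x-2\varepsilon .$$

By (9), the proof of Theorem 1 is complete. $\square$

### 4.3 Example 1: bounded multipliers

**Proof of Theorem 2.** The set $\{\tilde g<\infty\}$ is unbounded, for otherwise $g(p)=\inf_\xi\{\tilde g(\xi)+p\cdot\xi\}$ would be finite and Lipschitz. Put $L_k=1+\log(2^kK)$, and choose $\xi_k=\xi_0+\zeta_k$ with $\tilde g(\xi_k)<\infty$ and $|\zeta_k|\ge kL_k$. Let $a_k=L_k/|\zeta_k|\le1/k$ and $v_k=-\zeta_k/|\zeta_k|$. Take any $\tau_k\in(0,T/2)$ so small that

$$\tau_k\big(\tfrac12|\zeta_k|^2+\tilde g(\xi_k)\big)\le1,\qquad\tau_k\le a_k^2/k .$$

Set $A_k=\{v_k\cdot W_{\tau_k}\ge a_k\}$ and $A=\bigcup_{k\ge1}A_k$. The market is

$$\sigma=\mathrm{Id},\qquad r=\frac{2\log K}{T}\,1_{(T/2,T]\times A},\qquad b=r\mathbf 1-\xi_0 .$$

Then $\bar Y=1/R^0\ge1/K$. As $0\le U^*(t,a)\le2+2a$, we have $J(2K\bar Y)\le2T+2$. Thus $U^*\in\mathcal U_0$ and $w_b<\infty$, and $u=w$ by Theorem 1(c).

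THE UPPER BOUND. Let $\nu^k$ equal $\xi_k$ up to $\tau_k$ and $\xi_0$ afterwards. On $A_k$ we have $Y^{\nu^k}_{\tau_k}\ge e^{L_k-1}=2^kK$, so $Y^{\nu^k}\ge2^k$ on $(T/2,T]\times A_k$. Off $(T/2,T]\times A$ we have $\bar Y=1$. Hence

$$1\le\bar Y+\sum_{k\ge1}2^{-k}Y^{\nu^k}\quad\text{on }S .$$

By (4), $\int f\,d\mu\le2x$ for $f\in\mathcal X(x)$. So $u(x)\le4x+2T+2$.

THE LOWER BOUND. Replace $g$ by a friction $g'$ with Lipschitz constant $\gamma$. Use the portfolio equal to $2a_kv_k/\tau_k$ up to $\tau_k$ and to $0$ afterwards, and let $R$ be the resulting self-financing wealth from capital $1$. By Girsanov's theorem, with $\Phi$ the standard normal distribution function,

$$ER_T\ge K\,E[R_{\tau_k}1_{A_k}]\ge Ke^{-2(\gamma+|\xi_0|)a_k}\,\Phi(a_k/\sqrt{\tau_k}).$$

The right-hand side tends to $K$ as $k\to\infty$.

Consumption at rate $xR_t/\eta$ on $[T-\eta,T)$ is financed from $x$, and

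$$\int_{T-\eta}^T(xR_t/\eta)^{t/T}dt\to xR_T\quad\text{a.s. as }\eta\downarrow0 .$$

By Fatou's lemma, the primal value for $g'$ is at least $xER_T$ for each $k$. So it is at least $Kx$.

Finally, let $\nu$ be a multiplier for $g$ with $|\nu|\le\gamma$, and take $g'(p)=-\gamma|p|$. Then $g'(p)-p\cdot\nu\le0\le\tilde g(\nu)$, so $Y^\nu$ satisfies (4) for all plans financed under $g'$. Therefore $J(yY^\nu)+xy\ge Kx$, which proves (7). $\square$

### 4.4 Example 2: transaction costs

**Proof of Corollary 1.** We compare with Example 1 for the friction which is $-\infty$ off the origin, so that only cash is held. Here $\tilde g=0$, we take $\xi_0=0$, and (G1) fails. Every plan financed with cash alone is available in Example 2, so $u^{tc}\ge u$.

The first component of a dual pair has the form $yY^\nu$, with $\nu=-\sigma\alpha-\hat b$. This $\nu$ is bounded when $\alpha$ is. Hence $w^{tc}\ge w$ and $w_b^{tc}\ge w_b$, and the lower bounds in (6) and (7) carry over.

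Conversely, suppose that $\nu$ is bounded and

$$\int_0^T|\nu_t|\,dt\le\min\{\log(1+\delta_+),\,-\log(1-\delta_-)\}. \tag{18}$$

Then $\big(Y^\nu,\ Y^\nu\exp\int_0^\cdot\nu\,dt\big)$ is a dual pair, with $\alpha=\alpha'=-(\hat b+\nu)/\sigma$. By (5), the budget inequality for $Y^\nu$ holds for all plans of Example 2.

For this friction, the upper bounds on $u$ in Sections 4.2 and 4.3 use only the budget inequalities for the multipliers $0$ and $\nu^k$. The finiteness of the dual values uses only the multiplier $0$. In both sections $\int_0^T|\nu^k|\,dt\le\tau_k|\zeta_k|$. So (18) holds if we take $\varepsilon$ small in (14), or the $\tau_k$ small in Section 4.3. The upper bounds then carry over too. $\square$

## 5 Appendix: Proofs of the lemma and propositions.

**Proof of Lemma 1.** The first assertion is immediate. If all pairs are $\Gamma$-regular, then (8) at $(0,\xi_0)$ shows that $g$ is finite, so it has supergradients everywhere. Adding (8) for $z=\pm e$ bounds the second differences by $4\Gamma$.

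Conversely, let the second differences be bounded by $C$, and let $\xi\in\partial g(p)$ and $z\ne0$. Put $m=\lceil|z|\rceil$, $e=z/m$ and $d_j=g(p+je)-g(p+(j-1)e)$. Then $d_0\ge\xi\cdot e$ and $d_j\ge d_{j-1}-C$. Summing over $j=1,\dots,m$ gives

$$g(p+z)-g(p)\ge\xi\cdot z-Cm(m+1)/2\ge\xi\cdot z-2C(1+|z|^2).\qquad\square$$

**Proof of Proposition 1.** The argument follows familiar lines; compare Cvitanic & Karatzas (1993) and Larsen & Žitković (2007).

Let $\mathcal C_t$ consist of the plans $f$ which vanish before $t$ and satisfy $R_t^\pi\int f/R^\pi\,d\kappa\le1$ for some portfolio $\pi$. Define

$$\hat Z_t=\operatorname*{ess\,sup}_{f\in\mathcal C_t}E\Big[\int fh\,d\kappa\,\Big|\,\mathcal F_t\Big].$$

Then $\hat Z_0\le y$ and $\hat Z_T=h_T>0$. Plans in $\mathcal C_t$ can be pasted along sets in $\mathcal F_t$, so the family is directed upwards. If $s\le t$ and $f\in\mathcal C_t$, then $fR^\pi_t/R^\pi_s\in\mathcal C_s$ for every portfolio $\pi$. Hence each $R^\pi\hat Z$ is a supermartingale.

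Let $Z$ be the process of right limits of $\hat Z$ along the rationals, with $Z_T=h_T$. Each $R^\pi Z$ is a càdlàg supermartingale, $Z_0\le y$, and $Z_t=\hat Z_t$ a.s. for all but countably many $t$. Since $Z_T>0$, both $Z$ and $Z_-$ are strictly positive.

For $t+\eta<T$, the plan $R^01_{[t,t+\eta)}/(\eta R^0_t)$ lies in $\mathcal C_t$. Thus

$$R^0_t\hat Z_t\ge E\Big[\frac1\eta\int_t^{t+\eta}R^0_sh_s\,ds\,\Big|\,\mathcal F_t\Big].$$

As $h\in L^1(\mu)$, Lebesgue's differentiation theorem and the conditional Fatou lemma give $h\le Z$ $\mu$-a.e.

A strictly positive supermartingale with strictly positive left limits factorises uniquely as a positive local martingale times a previsible finite-variation process starting at $1$, and the second factor is positive and decreasing (Jacod & Shiryaev (2003), Theorem II.8.21). By martingale representation we may therefore write

$$R^0Z=Z_0\,\mathcal E\Big(-\int\sigma^{-1}(\hat b+\nu)\cdot dW\Big)D,$$

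where $\nu$ is previsible and pathwise square integrable, and $D$ is the decreasing factor. By the calculation giving (3), the previsible factor of $R^\pi Z$ is $D\exp\int(g(\pi)-\pi\cdot\nu)\,dt$. This must be at most $1$ for every portfolio $\pi$.

Choose $p_1=0,p_2,\dots$ such that the points $(p_j,g(p_j))$ are dense in the graph of $g$ over $\{g>-\infty\}$. Let $\pi^m_t$ be the first maximiser of $g(p)-p\cdot\nu_t$ among $p_1,\dots,p_m$. Monotone convergence gives $D\le\exp(-\int\tilde g(\nu)\,dt)$. Since $D_T>0$, the process $\nu$ is a multiplier, and $h\le Z\le yY^\nu$. $\square$

**Proof of Proposition 2.** Fix $\eta>0$ and write $Y=Y^\nu$. Let $X$ solve (1) from $x+\eta$, with portfolio $\pi$ and consumption $f$. By (2), $X>0$ and $X_T\ge f_T$. Define a continuous process $\tilde X>0$ by

$$Y_t\tilde X_t=\eta+E\Big[\int_{[t,T]}Yf'\,d\kappa\,\Big|\,\mathcal F_t\Big],$$

which is finite by (4). Then $\tilde X_T\ge f_T'$, and $Y\tilde X+\int Yf'dt$ is a martingale. By martingale representation and the identity $\tilde g(\nu)=g(\pi)-\pi\cdot\nu$, there is a previsible, pathwise square integrable $\tilde\pi$ with

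$$d\tilde X=\tilde X\big[\big(r+\tilde\pi\cdot\hat b+g(\pi)+\nu\cdot(\tilde\pi-\pi)\big)dt+\tilde\pi\cdot\sigma\,dW\big]-f'dt .$$

Thus $\tilde X$ would finance $f'$ if $g$ were replaced by its tangent plane at $\pi$. We pay for the difference by taking a geometric mean with $X$.

Choose $\theta\in(0,1)$ so small that $\frac{1-\theta}{2\theta}|\sigma^Tz|^2\ge\Gamma|z|^2$ for all $z$. Put

$$G_t=e^{\Gamma(T-t)}X_t^{1-\theta}\tilde X_t^{\theta},\qquad z=\theta(\tilde\pi-\pi).$$

Itô's formula gives

$$\frac{dG}{G}=\big(r+(\pi+z)\cdot\hat b+\chi\big)dt+(\pi+z)\cdot\sigma\,dW-\Big[(1-\theta)\frac fX+\theta\frac{f'}{\tilde X}\Big]dt,$$

where, by (8),

$$\chi=g(\pi)+\nu\cdot z-\Gamma-\frac{1-\theta}{2\theta}|\sigma^Tz|^2\ \le\ g(\pi+z)\ \le\ g(\pi)+\nu\cdot z .$$

So $\pi+z$ is a portfolio, and $G$ solves (1) for this portfolio with a consumption rate of at least

$$G\Big[(1-\theta)\frac fX+\theta\frac{f'}{\tilde X}\Big]\ge f^{1-\theta}(f')^{\theta}\ge f'.$$

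The first inequality is that of the arithmetic and geometric means. Also $G_T\ge f_T'$. Hence

$$\|f'\|\le G_0=e^{\Gamma T}(x+\eta)^{1-\theta}\Big(\eta+\int f'Y\,d\mu\Big)^\theta,$$

and we let $\eta\downarrow0$. $\square$
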